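# Dimension-Free Marginal Combining for Weierstrass Likelihoods, Given a Consistent Pilot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Dunson (2013) asked whether multiplying one-dimensional subset posteriors can be justified as a way around the curse of dimensionality in parallel Bayesian computation. We give a dimension-free justification for likelihoods that are Weierstrass transforms, meaning that each observation comes from a latent Gaussian vector through an arbitrary known channel. We assume i.i.d. data from the model, a bandwidth and a Fisher information bounded below, and an independent pilot estimate that is consistent in Euclidean norm, at any rate. Each machine needs only $\log n$ of the $n$ observations and returns one number. The product of the refined subset marginals then gives efficient inference for a linear functional, however many nuisance parameters there are. If the pilot uses $o(n)$ observations and the negative log prior has curvature $o(n)$, the product also converges in total variation to the exact marginal posterior, on average over the prior. Thus, in this averaged sense, consistency implies a marginal Bernstein–von Mises theorem. For averaging rules, we show that the subset size in our bounds is sharp and that the dimension cannot be removed in general analytic models.

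*Keywords*: Bernstein–von Mises theorem; Embarrassingly parallel; Latent variables; Marginal combining; Nuisance parameters; Weierstrass transform.

## 1 Introduction

Large data sets are often analyzed by splitting them over machines and merging the subset posteriors. The merging can be done by averaging (Scott et al., 2016), by kernel smoothing (Neiswanger et al., 2014), or by the Weierstrass samplers of Wang and Dunson (2013). These methods deteriorate as the number of parameters $p$ grows. Wang and Dunson also tried merging one coordinate at a time, and posed the asymptotic justification of this *marginal combining* as an open problem.

Three lines of work bear on the question.

The first studies one-shot combination of estimates or one-dimensional posteriors (Zhang et al., 2013; Rosenblatt and Nadler, 2016; Li et al., 2017). There the bias of each subset limits the number of machines, and full efficiency requires subsets much larger than $p$.

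The second removes bias in high dimension. For a sample of size $n$, plug-in estimates generally need $p^2\ll n$, and the jackknife reaches $p^{3/2}\ll n$ (Lin et al., 2024). Higher-order corrections go further (Koltchinskii and Li, 2023). For analytic functionals of a mean, Chang and Kuchibhotla (2026) reach $p\log^2n\ll n$. Applied inside a subset, these results still need more observations than parameters.

The third proves that posteriors are asymptotically normal. General theorems assume $p^2\ll n$ (Katsevich, 2023), or impose remainder and no-bias conditions on the nuisance parameter (Castillo and Rousseau, 2015). Sáenz and Sur (2026) describe posterior marginals of generalized linear models with $p$ proportional to $n$.

In this article we show that the dimension drops out for a broad class of latent variable models with Fisher information bounded below. Given a consistent pilot, subsets of size $\log n$ suffice for every $p$. The pilot may converge arbitrarily slowly, so the usual $n^{-1/4}$ requirement on nuisance estimates also disappears. To our knowledge both conclusions are new in this generality, and the second is new even for a single machine.

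Our estimator is a Taylor polynomial whose terms are estimated without bias. This device is due to Ibragimov, Nemirovskii and Khas'minskii (1986), who assumed Hilbert–Schmidt bounds on the derivatives of the functional. It also underlies higher-order influence functions (Robins et al., 2008), and is related to the orthogonalization of Bonhomme et al. (2024). Our contribution is to prove that these bounds hold automatically, to all orders and uniformly in $p$. A Weierstrass transform supplies them, and they survive both an arbitrary channel and the inversion of the estimating equation. We pass to the posterior by combining Stein's method with the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

Section 2 describes the problem and Section 3 identifies the class of models. Section 4 gives the algorithm, its error and its limits. Section 5 compares its output with the exact posterior, and Section 6 treats normal mixtures. Section 7 is a discussion. Proofs are in the appendix.

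## 2 Motivation

Let $x_1,\dots,x_n$ be i.i.d. from $P_\theta$, where $\theta\in\Theta\subset\mathbb R^p$. Split them into $m$ subsets $X_1,\dots,X_m$ of size $s=n/m$, and write $X$ for their union. For a scalar $\varphi=\varphi(\theta)$, marginal combining uses the approximation

$$
\pi(\varphi\mid X)\ \approx\ \text{const}\cdot\prod_{i=1}^m q_i(\varphi),\tag{1}
$$

where $q_i$ is a one-dimensional density computed on machine $i$. The original choice is the marginal subset posterior. It meets three difficulties.

1. *Shared nuisance parameters.* Integration does not commute with multiplication, so (1) is not an identity.
2. *Bias.* The product has width $n^{-1/2}$ but inherits any bias common to its factors. That bias can be of order $p/s$.
3. *Small subsets.* When $s<p$, a machine generally cannot estimate the nuisance parameters at all.

We address these difficulties for *Weierstrass models*. In such a model each observation is generated by

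$$
t\sim N(\theta,H),\qquad x\mid t\sim f(\cdot\mid t),\tag{2}
$$

where the channel $f$ is any known Markov kernel. The likelihood $\int N(t;\theta,H)f(x\mid t)\,dt$ is the Weierstrass transform of $f(x\mid\cdot)$ with bandwidth $H$. Normal location mixtures, censored or selectively missing Gaussian vectors, and Thurstone rankings all have this form. The likelihood can be multimodal and need not have a useful sufficient statistic.

The relevant property is Bessel's inequality for Hermite polynomials. If $H=I$, every square-integrable statistic $g$ satisfies

$$
\sum_{k\ge1}\frac{1}{k!}\big|\nabla^k_\theta E_\theta g(x)\big|^2\le \operatorname{Var}_\theta g(x).
$$

Here $|\cdot|^2$ is the sum of squares of all $p^k$ entries. This same norm controls the variance of an unbiased estimate of the $k$th Taylor term. Bias can therefore be removed to high order at a cost that does not involve $p$.

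## 3 Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ is the operator norm.

Let $A$ be a $k$-linear map from $(\mathbb R^p)^k$ to a normed space, and let $D\ge1$. Fix any $k-l$ of its arguments at unit vectors, where $1\le l\le k$. What remains defines a linear map $A'$ on $(\mathbb R^p)^{\otimes l}$. Put

$$
\|A\|_{[D]}=\sup D^{-(l-1)/2}\|A'\|,
$$

with the supremum over all these choices. Then $\|A\|_{[1]}$ is the operator norm on $(\mathbb R^p)^{\otimes k}$. Expanding $l-1$ arguments in a basis shows that $\|A\|_{[p]}$ is the usual multilinear norm, the supremum over unit arguments. We abbreviate $A(\delta,\dots,\delta)$ to $A(\delta^{\otimes k})$.

**Condition 1** (with constants $M,D\ge1$). For every $\theta\in\Theta$ and $|\delta|\le1/(2M)$, the model and $\varphi$ are defined at $\theta+\delta$, and

$$
\frac{dP_{\theta+\delta}}{dP_\theta}=1+\sum_{k\ge1}L_k(\delta^{\otimes k}),\qquad
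\varphi(\theta+\delta)=\varphi(\theta)+\sum_{k\ge1}F_k(\delta^{\otimes k}).
$$

The maps $L_k$ take values in $L^4(P_\theta)$, and both $\|L_k\|_{[D]}$ and $\|F_k\|_{[D]}$ are at most $M^k$.

The score $S_\theta$ is defined by $v\cdot S_\theta=L_1(v)$, and the Fisher information is $\mathcal I(\theta)=E_\theta S_\theta S_\theta^T$. With $D=p$, Condition 1 is ordinary analyticity. Our bounds will depend on $D$ but not on $p$, so the next result is the source of the dimension-free conclusions.

**Theorem 1.** *In the following statements, Condition 1 is understood with $D=1$.*

1. *The family $N(\mu,H)$ with $H\succeq hI$, $0<h\le1$, satisfies the condition on the model with $M=12/h$. The parameter may be either $\mu$ or $(\mu,H)$.*
2. *If any finite number of families satisfy it with constant $M$, their independent product satisfies it with constant $3M$.*
3. *If the law of $t$ satisfies it, so does the law of the output $x$ of any channel that does not depend on $\theta$, with the same constant.*
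4. *In the setting of part 3, the condition on $\varphi$ holds for $\varphi=a\cdot\theta$ with $|a|\le1$. It also holds for $\varphi=E_\theta g(t)$ whenever $\sup_\Theta E_\theta g^2\le1$.*

In particular, every Weierstrass model has $D=1$, even when the bandwidth is unknown. A one-parameter exponential family satisfies the condition on compact subsets of the interior of its natural parameter space. So the latent vector may also contain any number of independent Bernoulli, Poisson or gamma coordinates whose parameters lie in fixed compact sets of this kind. No smoothness is asked of the channel or of $g$.

## 4 Marginal refinement

Like the refinement sampler of Wang and Dunson, the method starts from a rough approximation. Here that approximation is a pilot point $\theta_0\in\Theta$, known to all machines and independent of their data.

Write $\mathcal I_0=\mathcal I(\theta_0)$ and define

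$$
\psi(x)=\mathcal I_0^{-1}S_{\theta_0}(x),\qquad
\Phi(\delta)=E_{\theta_0+\delta}\,\psi(x)=\sum_{k\ge1}A_k(\delta^{\otimes k}).
$$

Thus $A_k=E_{\theta_0}[\psi L_k]$, and $A_1$ is the identity. The Taylor coefficients of $\Phi^{-1}$ and of $\varphi(\theta_0+\Phi^{-1}(\cdot))$ are given by $B_1=I$ and

$$
B_k=-\sum_{j=2}^k\ \sum_{k_1+\dots+k_j=k}A_j(B_{k_1},\dots,B_{k_j}),\qquad
G_k=\sum_{j=1}^k\ \sum_{k_1+\dots+k_j=k}F_j(B_{k_1},\dots,B_{k_j}),\tag{3}
$$

where all $k_i\ge1$. These coefficients do not involve the subsets.

**Algorithm 1: Marginal refinement**

1. Input $\theta_0$ and an order $K\le s$. Form $G_1,\dots,G_K$ and $\sigma^2=\nabla\varphi(\theta_0)^T\mathcal I_0^{-1}\nabla\varphi(\theta_0)/n$.
2. On each machine $i$, in parallel, let $U_{ik}$ be the average of $\psi(x_{j_1})\otimes\dots\otimes\psi(x_{j_k})$ over ordered $k$-tuples of distinct indices in the subset. Return
$$T_i=\varphi(\theta_0)+\sum_{k=1}^KG_k(U_{ik}).$$
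3. Multiply the refined marginals $q_i=N(T_i,m\sigma^2)$. The normalized product is $q=N(\hat\varphi,\sigma^2)$, where $\hat\varphi=m^{-1}\sum_iT_i$.

In model (2) with known $H$, the score is $H^{-1}\{E_{\theta_0}(t\mid x)-\theta_0\}$. The conditional law here is proportional to $N(t;\theta_0,H)f(x\mid t)$, which is the latent update of the Weierstrass sampler. So $K=1$ is a preconditioned refinement step, and the higher orders remove its bias.

Let $e_\theta=\nabla\varphi(\theta)^T\mathcal I(\theta)^{-1}S_\theta$ be the efficient influence function. Write $\bar e_i$ and $\bar e$ for its averages over $X_i$ and $X$.

**Theorem 2.** *Assume Condition 1 and $\mathcal I_0\succeq\alpha I$, where $0<\alpha\le1$. There are $c,C>0$, depending only on $M$ and $\alpha$, with the following property. If $1\le K\le cs/D$, $\theta\in\Theta$ and $|\theta-\theta_0|\le r\le c$, then*

$$
|E_\theta T_i-\varphi(\theta)|\le(Cr)^{K+1},\qquad
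\operatorname{Var}_\theta(T_i-\bar e_i)\le\frac Cs\Big(r^2+\frac Ds\Big).
$$

*Consequently,*

$$
\sqrt n\,\big\|\hat\varphi-\varphi(\theta)-\bar e\big\|_{L^2}\le C\varepsilon,\qquad
\varepsilon:=r+\sqrt{D/s}+\sqrt n\,(Cr)^{K+1}.\tag{4}
$$

Call $\theta_0$ *regular* if $\mathcal I(\theta_0)\succeq\alpha I$ and $|\nabla\varphi(\theta_0)|^2\ge\alpha$. If a random pilot is not regular, the algorithm may return anything. In all limits, $M$ and $\alpha$ are fixed, while the model and $p$ may change with $n$.

**Corollary 1.** *Assume Condition 1 with $D=1$, and take $s\ge\log n$ and $K=\lfloor cs\rfloor$. Suppose the independent pilot is regular with probability tending to one, and $|\theta_0-\theta|\to0$ in probability. Then, with no restriction on $p$,*

$$
\frac{\hat\varphi-\varphi(\theta)}{\sigma}\Rightarrow N(0,1),\qquad
\frac{n\sigma^2}{\nabla\varphi(\theta)^T\mathcal I(\theta)^{-1}\nabla\varphi(\theta)}\to1\ \text{ in probability}.
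$$

The intervals of $q$ therefore have correct asymptotic coverage and the full-data Cramér–Rao width. This includes $p\gg n$, whenever structure such as sparsity supplies a consistent pilot.

The choice of $K$ trades computation against the quality of the pilot. If $r\le n^{-b}$ for some $b>0$, the fixed order $K=\lceil1/(2b)\rceil$ suffices. Given the scores and the tensors $A_k$ and $F_k$, the cost is then polynomial in $p$ and $s$. We make no such claim when $K$ grows.

### 4.1 How small can the subsets be?

For $D=1$ and small $r$, Theorem 2 gives the rate $n^{-1/2}$ once $s\ge C\{1+\log n/\log(1/r)\}$. For general $D$ it also asks that $s\gtrsim D$. Both requirements are necessary for *averaging rules*, by which we mean estimates $m^{-1}\sum_ig(X_i)$ with $g$ arbitrary.

**Theorem 3.** *Let $\theta_0=0$, $\varphi=\theta_1$ and $0<r\le1$. Let $\mathcal E$ be the largest root mean squared error of an averaging rule over $|\theta|\le r$.*

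1. *For Bernoulli observations with log odds $\theta$, we have $\mathcal E\ge(r/10)^{s+2}$.*
2. *For $\theta=(\theta_1,\zeta)\in\mathbb R\times\mathbb R^d$ and $x\sim N((\theta_1+|\zeta|^2,\zeta),I)$, we have*
$$\mathcal E\ge\tfrac13\min\Big\{r^2/2,\ \sqrt{d/(ns)}\Big\}.$$

The second model has $\mathcal I_0=I$. On the unit ball it satisfies Condition 1 with an absolute $M$ and $D=p$. Yet if $r\gg n^{-1/4}$, the rate $n^{-1/2}$ requires $s\gtrsim p$. Smoothness and good conditioning alone do not remove the dimension.

## 5 Recovering the marginal posterior

Now let $\theta$ be drawn from the prior. Let $Z$ be the information from which the pilot is computed, and assume that $Z$ and $X$ are independent given $\theta$. Typically $Z$ is a small held-out sample. Define

$$
J(Z)=E\big[\nabla\log\pi(\theta\mid Z)\,\nabla\log\pi(\theta\mid Z)^T\mid Z\big],\qquad \mathcal J=E\|J(Z)\|.
$$

This quantity measures how much is known about any one direction before the subsets are seen. Since it uses the operator norm, it need not grow with $p$.

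**Theorem 4.** *Assume Condition 1 on $\Theta=\mathbb R^p$. Suppose the likelihood and $\pi(\theta\mid Z)$ are positive and continuously differentiable in $\theta$. Let $K,r,\varepsilon$ be as in Theorem 2, and let $\eta$ be the probability that $\theta_0$ is not regular or that $|\theta-\theta_0|>r$. Then*

$$
E\,\big\|\pi(\varphi\in\cdot\mid Z,X)-q\big\|_{TV}\le C\Big(\varepsilon+\sqrt{\mathcal J/n}+\eta\Big).
$$

*Probabilities and expectations refer to the joint law of $(\theta,Z,X)$, and $C$ depends only on $M$ and $\alpha$.*

For Weierstrass models the hypotheses become simple. The next result also covers the product of the actual marginal subset posteriors.

**Corollary 2.** *Consider models (2) with known $H\succeq hI$ for a fixed $h>0$, and let $\varphi=a\cdot\theta$ with $|a|=1$. Assume the following.*

- *The prior density is positive and $C^2$, with $-\nabla^2\log\pi\preceq\Lambda_nI$ and $\Lambda_n=o(n)$.*
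- *A pilot computed from $n_0=o(n)$ observations is regular with probability tending to one, and $|\theta_0-\theta|\to0$ in probability, under the joint law.*

*Then, with no further condition on $p$, the following hold in expected total variation.*

1. *If $s\ge\log n$ and $K=\lfloor cs\rfloor$, the distance from $q$ to the marginal posterior given all $n+n_0$ observations tends to zero.*
2. *If $m$ is fixed, the distance from the normalized product $\prod_i\pi(\varphi\mid X_i)$ to $\pi(\varphi\mid X)$ tends to zero. Here every subset uses the whole prior $\pi$.*

In part 2 the pilot need only exist; it is never computed. Note that the prior is not raised to the power $1/m$. The proof uses the correct prior for the nuisance parameters on each subset.

## 6 Normal mixtures

We verify all the assumptions for a multimodal posterior. Let

$$
x\sim\frac1\kappa\sum_{j=1}^\kappa N(\mu_j,I_d),\qquad \mu_1,\dots,\mu_\kappa\ \text{i.i.d. } N(0,\nu^2I_d/d).
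$$

This is model (2) with $t=(t_1,\dots,t_\kappa)$ and $H=I$. The channel reports one block of $t$ at random and hides its label. The means are a constant distance apart, so the components overlap substantially.

**Corollary 3.** *Fix $\kappa$ and $\nu>0$. Let $d\to\infty$, $d=o(n)$ and $s\ge\log n$, and let $b\in\mathbb R^d$ be a unit vector. There is a pilot based on $o(n)$ additional observations with the following property. Let $q^{(j)}$ be the output of Algorithm 1 for the target $b\cdot\mu_j$, with $K=\lfloor cs\rfloor$. Then*

$$
E\,\Big\|\pi(b\cdot\mu_1\in\cdot\mid\text{all observations})-\frac1\kappa\sum_{j=1}^\kappa q^{(j)}\Big\|_{TV}\to0 .
$$

Each machine returns $\kappa$ numbers, and all the label-switching modes are recovered with their correct weights. A machine may hold $\log n$ observations while the dimension is almost $n$.

## 7 Concluding remarks

For well-conditioned Weierstrass models, the dimension affects the sample size needed for efficient inference on a marginal only through the pilot. Once a consistent pilot is available, neither the subset size nor the message length depends on $p$.

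The results have four limitations.

- The model must be correctly specified, with information bounded below in every direction. Dense regression designs do not generally satisfy our assumptions with $D=1$.
- Computing and broadcasting the pilot is an additional cost.
- The tensors $A_k$ are treated as known, and the general algorithm can be expensive.
- The posterior statements are averages over the prior. They do not replace the fixed-$\theta$ Bernstein–von Mises theorems cited in Section 1. Corollary 1 does hold at fixed $\theta$.

A natural next step is a polynomial-time version for growing $K$ that uses only simulation from the model.

## Appendix

### Proof of Theorem 1

*Part 1.* Put $z=H^{-1/2}(t-\mu)$. Let $\gamma$ be the standard normal density, and let $\mathrm{He}_j=(-1)^j\nabla^j\gamma/\gamma$. Under $\theta+\delta$ we have $z\sim N(u,I+V)$, where $u=H^{-1/2}\delta_\mu$ and $V=H^{-1/2}\delta_HH^{-1/2}$. Both are linear maps of $\delta$ with norm at most $1/h$. Consider

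$$
\sum_{a,b\ge0}\frac{\langle u^{\otimes a}\otimes V^{\otimes b},\mathrm{He}_{a+2b}(z)\rangle}{a!\,b!\,2^b},\tag{5}
$$

and let the terms with $a+b=k$ define $L_k$.

Hermite orthogonality and Gaussian hypercontractivity (Janson, 1997) give $\|\langle\tau,\mathrm{He}_j\rangle\|_4\le3^{j/2}\sqrt{j!}\,|\tau|$ for every tensor $\tau$. Also

$$(a+2b)!\le2^{a+2b}a!\,(2b)!\le 2^{a+2b}(a!\,b!\,2^b)^2.$$

Each of the $k+1$ terms of $L_k$ therefore has operator norm at most $(6/h)^k$, and $\|L_k\|_{[1]}\le(12/h)^k$.

It follows that (5) converges in $L^4$ for $|\delta|\le h/24$. Its product with $\gamma$ has Fourier transform $\exp\{iu\cdot w-w^T(I+V)w/2\}$, so it is the likelihood ratio.

*Part 2.* Symmetrizing $L_k$ does not increase its norm. After symmetrization, all its values have mean zero, by polarization. For a constant $b$ and a centered variable $g$,

$$
E(b+g)^4\le b^4+8b^2\|g\|_4^2+3\|g\|_4^4\le\big(b^2+4\|g\|_4^2\big)^2 .
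$$

Hence, within one factor, tensors $\tau_k$ of order $k$ satisfy

$$
\Big\|\tau_0+\sum_{k\ge1}L_k\tau_k\Big\|_4^2\le\tau_0^2+4\Big(\sum_{k\ge1}M^k|\tau_k|\Big)^2\le\sum_{k\ge0}(3M)^{2k}|\tau_k|^2 .
$$

The last step is Cauchy–Schwarz with weights $2^{-k}$. Each factor thus defines a contraction from a weighted Hilbert space into $L^4$.

The tensor product of two such contractions $A,A'$ is again a contraction. To see this, write $\tau=\sum_ie_i\otimes\tau_i$ with $e_i$ orthonormal. Integrating the first variable and then using Minkowski's inequality gives

$$
\|(A\otimes A')\tau\|_4^2\le\Big\|\sum_i(A'\tau_i)^2\Big\|_2\le\sum_i\|A'\tau_i\|_4^2,
$$

which is at most the squared Hilbert norm of $\tau$. Induction extends this to any number of factors.

Now multiply the likelihood ratios of the factors, whose dimensions are $p_1,p_2,\dots$. The terms of total degree $k$ are indexed by $k_1+k_2+\dots=k$ with $k_l\ge0$. They act on the mutually orthogonal subspaces $\bigotimes_l(\mathbb R^{p_l})^{\otimes k_l}$ of $(\mathbb R^p)^{\otimes k}$, each with weight $(3M)^{2k}$. Their sum therefore has operator norm at most $(3M)^k$.

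*Parts 3 and 4.* The coefficients for $x$ are $E_\theta[L_k\mid x]$, and conditional expectation is a contraction on $L^4$. For $\varphi=E_\theta g$, take $F_k=E_\theta[gL_k]$ and apply Cauchy–Schwarz. The linear case is immediate. ∎

### Proof of Theorem 2

We need three lemmas. A subscript $0$ refers to $\theta_0$, and $\|\cdot\|_2$ and $\|\cdot\|_4$ are norms under $P_0$.

**Lemma 1.** *If $A$ is $j$-linear and $Q_1,\dots,Q_j$ are multilinear maps into $\mathbb R^p$, then*

$$\|A(Q_1,\dots,Q_j)\|_{[D]}\le\|A\|_{[D]}\prod_i\|Q_i\|_{[D]}.$$

*Proof.* Leave $l\ge1$ arguments free and fix the others at unit vectors. Each $Q_i$ with no free argument becomes a vector of length at most $\|Q_i\|_{[D]}$. Suppose the remaining $j'$ maps have $l_i\ge1$ free arguments.

The resulting linear map is $A$, with $j-j'$ arguments fixed, composed with the Kronecker product of these $j'$ maps. The operator norm of a Kronecker product is the product of the operator norms. The total exponent of $D$ is $(j'-1)/2+\sum_i(l_i-1)/2=(l-1)/2$, as required. ∎

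**Lemma 2.** *Let $R=\sqrt\alpha/(8M^2)$. Then $\|G_k\|_{[D]}\le R^{-k}$. If $|\delta|\le R/4$ and $u=\Phi(\delta)$, then $|u|\le2|\delta|$ and*

$$\varphi(\theta_0+\delta)=\varphi(\theta_0)+\sum_{k\ge1}G_k(u^{\otimes k}).$$

*Proof.* For a unit vector $a$, we have $E_0(a\cdot\psi)^2=a^T\mathcal I_0^{-1}a\le1/\alpha$. Hence $|E_0\psi g|\le\alpha^{-1/2}\|g\|_2$ for every $g$, and $\|A_k\|_{[D]}\le\alpha^{-1/2}M^k$.

Let $\beta_N=\sum_{k\le N}\|B_k\|_{[D]}R^k$, so that $\beta_1=R$. Note that $2MR\le1/4$. If $\beta_{N-1}\le2R$, then (3) and Lemma 1 give

$$
\beta_N\le R+\alpha^{-1/2}\sum_{j\ge2}(2MR)^j\le R+\tfrac23R .
$$

Thus $\beta_N\le2R$ for all $N$. In the same way,

$$\sum_k\|G_k\|_{[D]}R^k\le\sum_{j\ge1}(2MR)^j\le1.$$

The series $\Psi(u)=\sum_kB_k(u^{\otimes k})$ converges absolutely for $|u|\le R$. It satisfies $|\Psi(u)|\le2R$, and (3) gives $\Phi(\Psi(u))=u$.

On the ball of radius $2R$, the map $\Phi-\mathrm{id}$ has Lipschitz constant at most

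$$
\alpha^{-1/2}\sum_{k\ge2}kM^k(2R)^{k-1}\le\tfrac14\sum_{k\ge2}k\,4^{2-k}=\tfrac79 .
$$

So $\Phi$ is injective on this ball, and $|\Phi(\delta)|\le2|\delta|$. For $|\delta|\le R/4$ it follows that $\Psi(\Phi(\delta))=\delta$. Substituting $\Psi$ into the series for $\varphi$ finishes the proof. ∎

**Lemma 3.** *If $\theta\in\Theta$ and $|\theta-\theta_0|\le r\le1/(4M)$, then for every unit vector $v$,*

$$E_\theta(v\cdot S_\theta-v\cdot S_0)^2\le Cr^2,\qquad\|\mathcal I(\theta)-\mathcal I_0\|\le Cr .$$

*Proof.* Let $L=dP_\theta/dP_0$, and let $\dot L$ be its derivative in direction $v$. Condition 1 gives $\|L-1\|_4\le Cr$ and $\|\dot L-v\cdot S_0\|_4\le Cr$. Differentiating the probability of an arbitrary event shows that $v\cdot S_\theta=\dot L/L$, $P_\theta$-almost surely.

The set $\{L\ge1/2\}$ contributes at most $2\|\dot L-(v\cdot S_0)L\|_2^2\le Cr^2$ to the first expectation.

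The set $\{L<1/2\}$ has $P_\theta$-probability at most $P_0(|L-1|>1/2)\le Cr^4$. On this set the fourth power of either directional score has $P_\theta$-integral at most $M^4$. By Cauchy–Schwarz, this set also contributes at most $Cr^2$.

Finally, $|E_\theta(v\cdot S_0)^2-E_0(v\cdot S_0)^2|\le M^2\|L-1\|_2\le Cr$. Together with the first bound, this proves the second. ∎

**Proof of Theorem 2.** Take $c\le R/4$, and put $u=\Phi(\theta-\theta_0)$. Then $|u|\le2r\le R/2$. Independence gives $E_\theta U_{ik}=u^{\otimes k}$. By Lemma 2, the bias is at most $\sum_{k>K}(2r/R)^k\le(Cr)^{K+1}$.

For the variance, write $\psi(x_j)=u+\xi_j$. The covariance $\Gamma$ of $\xi_j$ satisfies, for unit $a$,

$$a^T\Gamma a\le\|a\cdot\psi\|_4^2\,\|L\|_2\le\gamma_0:=2M^2/\alpha^2.$$

Let $V_l$ be the average of $\xi_{j_1}\otimes\dots\otimes\xi_{j_l}$ over ordered tuples of distinct indices in the subset. Expanding each $U_{ik}$ gives

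$$
T_i-E_\theta T_i=\sum_{l=1}^K\langle\tau_l,V_l\rangle .
$$

Here $\tau_l$ is the sum, over $l\le k\le K$ and over all choices of $k-l$ arguments, of $G_k$ with $u$ inserted in those arguments. Lemma 2 gives

$$
|\tau_l|\le D^{(l-1)/2}\sum_{k\ge l}\binom klR^{-k}|u|^{k-l}\le2D^{(l-1)/2}(2/R)^l .
$$

Since $G_1=\nabla\varphi(\theta_0)$, it also gives $|\tau_1-\nabla\varphi(\theta_0)|\le Cr$.

The terms with different $l$ are uncorrelated. Since $V_l$ is symmetric, we may symmetrize $\tau_l$. Then $\langle\tau_l,V_l\rangle$ is an average of $\binom sl$ uncorrelated variables, each with variance $\langle\tau_l,\Gamma^{\otimes l}\tau_l\rangle\le\gamma_0^l|\tau_l|^2$.

Put $b=4\gamma_0/R^2$ and require $c\le1/(2b)$. Using $\binom sl\ge(s/l)^l$ and $K\le cs/D$, we obtain

$$
\sum_{l=2}^KE\langle\tau_l,V_l\rangle^2\le\frac4D\sum_{l=2}^K\Big(\frac{bDl}s\Big)^l\le\frac4D\sum_{l\ge2}\Big(\frac{bDl}s\Big)^22^{2-l}\le\frac{CD}{s^2}.
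$$

It remains to treat $l=1$. For small $c$, Lemma 3 gives $\mathcal I(\theta)\succeq\alpha I/2$. Also $|\nabla\varphi(\theta)-\nabla\varphi(\theta_0)|\le Cr$. Applying Lemma 3 again,

$$
\operatorname{Var}_\theta\big(\langle\tau_1,V_1\rangle-\bar e_i\big)\le s^{-1}E_\theta\big(\tau_1^T\mathcal I_0^{-1}S_0-e_\theta\big)^2\le Cr^2/s .
$$

This proves the variance bound. Averaging over the $m$ independent subsets gives (4). ∎

**Proof of Corollary 1.** Choose $r_n\to0$ with $P(|\theta_0-\theta|>r_n)\to0$, and condition on the pilot. Since $K+1\ge c\log n$, we have $\varepsilon\to0$. Lemma 3 and the continuity of $\nabla\varphi$ give the statement about $\sigma^2$. The variable $e_\theta$ has bounded fourth moment and variance bounded below. Lyapunov's theorem and (4) give the normal limit. ∎

### Proof of Theorem 3

*Part 1.* The expectation of an averaging rule is a polynomial of degree at most $s$ in the success probability $w$. This probability ranges over an interval of half-length $\ell=\tanh(r/2)/2\ge r/5$.

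Let $k\in\{s+1,s+2\}$ be odd. The $k$th derivative of $\log\{w/(1-w)\}$ is

$$(k-1)!\{w^{-k}+(1-w)^{-k}\}\ge(k-1)!\,2^{k+1}.$$

Every $k$th divided difference of the bias therefore has magnitude at least $2^{k+1}/k$. At the $k+1$ Chebyshev extreme points of the interval, the absolute weights of the divided difference sum to $2^{k-1}\ell^{-k}$. Hence the bias somewhere has magnitude at least $4\ell^k/k\ge(r/10)^{s+2}$.

*Part 2.* Let $\rho^2$ be the minimum in the statement. Compare $\theta=0$ with the mixture in which $\theta_1=-\rho^2$ and $\zeta$ is uniform on $\{\pm\rho/\sqrt d\}^d$. All these parameters have norm at most $r$. For one subset, the chi-squared divergence of the mixture from the null is

$$
\cosh(s\rho^2/d)^d-1\le e^{s^2\rho^4/(2d)}-1\le1/m .
$$

The bias of $g$ is at most $\mathcal E$ everywhere, and $\operatorname{Var}_0g\le m\mathcal E^2$. The two expectations of $g$ thus differ by at least $\rho^2-2\mathcal E$. By Cauchy–Schwarz they differ by at most $\mathcal E$. ∎

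### Proof of Theorem 4

The event that $\theta_0$ is not regular contributes at most $\eta$, so we work on its complement. Put

$$
v=\frac{\mathcal I_0^{-1}\nabla\varphi(\theta_0)}{n\sigma^2},\qquad z=\frac{\varphi(\theta)-\hat\varphi}\sigma .
$$

Then $v\cdot\nabla\varphi(\theta_0)=1$, $|v|\le C$ and $C^{-1}\le n\sigma^2\le C$. Both $v$ and $\sigma$ depend only on $Z$. Split the posterior score as $\sigma\,\partial_v\log\pi(\theta\mid Z,X)=\omega_0+\omega_1$, where

$$
\omega_0=\sigma\,\partial_v\log\pi(\theta\mid Z),\qquad\omega_1=\sigma\sum_{j=1}^nv\cdot S_\theta(x_j).
$$

We have $E[\omega_0^2\mid Z]\le C\|J(Z)\|/n$ and $E[\omega_1^2\mid\theta,Z]\le C$. We may assume $\mathcal J<\infty$.

For a Borel set $B$, let $g$ be the bounded solution of Stein's equation

$$g'(z)-zg(z)=1_B(z)-N(0,1)(B).$$

It satisfies $|g(z)|\le e^{z^2/2}\int_{|z|}^\infty e^{-w^2/2}dw$. Hence $|g|\le2$, $|zg(z)|\le1$ and $|g'|\le2$.

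For almost every $(Z,X)$, the function $g(z)\pi(\theta\mid Z,X)$ and its derivative along $v$ are integrable in $\theta$. The integral of that derivative is therefore zero, which says

$$E\big[g'(z)\,\partial_v\varphi+g(z)(\omega_0+\omega_1)\mid Z,X\big]=0.$$

Subtracting this from Stein's equation gives

$$
P(z\in B\mid Z,X)-N(0,1)(B)=E\big[g'(z)(1-\partial_v\varphi)-g(z)(z+\omega_0+\omega_1)\mid Z,X\big].
$$

Uniformly in $B$, the integrand is bounded in absolute value by

$$
2|\omega_0|+2|1-\partial_v\varphi|+\min\{2|z+\omega_1|,\ 1+2|\omega_1|\}.\tag{6}
$$

The first term of (6) has expectation at most $C\sqrt{\mathcal J/n}$. For the other two, condition on $(\theta,Z)$. Their conditional expectation is always at most $C$, so the event $|\theta-\theta_0|>r$ contributes at most $C\eta$.

If $|\theta-\theta_0|\le r$, then $|1-\partial_v\varphi|\le Cr$. By Lemma 3, $\omega_1$ is within $Cr$ of $\bar e/\sigma$ in $L^2$. By (4), $z$ is within $C\varepsilon$ of $-\bar e/\sigma$ in $L^2$. This event therefore contributes at most $C\varepsilon$. ∎

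### Proofs of Corollaries 2 and 3

We use two standard facts.

First, suppose a positive $C^2$ density $\rho$ has $-\nabla^2\log\rho\preceq\Lambda I$. Integrating the inequality

$$\rho(\theta+w)\ge\rho(\theta)\exp\{w\cdot\nabla\log\rho(\theta)-\Lambda|w|^2/2\}$$

gives $E_\rho e^{w\cdot\nabla\log\rho}\le e^{\Lambda|w|^2/2}$. So the Fisher matrix of $\rho$ is at most $\Lambda I$.

Second, in model (2) the likelihood relative to $\theta=0$ is

$$e^{-\theta^TH^{-1}\theta/2}\,E_{\theta=0}\big[e^{\theta^TH^{-1}t}\mid x\big].$$

It is positive and smooth, and the second factor is log-convex. Thus $-\nabla^2\log p(x\mid\theta)\preceq H^{-1}$.

**Proof of Corollary 2.** Take $Z$ to be the pilot sample. The two facts give $\mathcal J\le\Lambda_n+n_0/h=o(n)$. Part 1 follows from Theorems 1 and 4, with $r_n\to0$ chosen as in Corollary 1.

For part 2, put $\sigma_\theta^2=a^T\mathcal I(\theta)^{-1}a$. With probability tending to one, it is bounded above and below. Apply part 1 to $X_i$ alone, with its first $n_0$ observations as the pilot and the rest on one machine. By (4), Lemma 3 and $n_0=o(s)$, the density $f_i=\pi(\varphi\mid X_i)$ is within $o_P(1)$ in $L^1$ of

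$$g_i=N(a\cdot\theta+\bar e_i,\ \sigma_\theta^2/s).$$

The same argument applied to $X$ shows that $\pi(\varphi\mid X)$ is within $o_P(1)$ of $N(a\cdot\theta+\bar e,\sigma_\theta^2/n)$. This last density is exactly the normalized product of the $g_i$.

It remains to compare the two products. The two facts give

$$\sup f_i\le E\big[\,|a\cdot\nabla\log\pi(\theta\mid X_i)|\ \big|\ X_i\big]\le(\Lambda_n+s/h)^{1/2}.$$

Center at the true value $a\cdot\theta$ and rescale by $\sqrt s$. All the $f_i$ and $g_i$ are then bounded by a constant, with probability tending to one. Telescoping gives $\int|\prod_if_i-\prod_ig_i|=o_P(1)$. The rescaled centers of the $g_i$ are tight, so $1/\int\prod_ig_i=O_P(1)$. Normalizing proves the claim. ∎

**Proof of Corollary 3.** *Information.* Suppose the means have norm at most $2\nu$ and pairwise distances at least $\nu/2$. Let $\mathcal V$ be a $\kappa$-dimensional subspace containing them. The membership probabilities $w_j(x)$ depend only on the projection $x^{\mathcal V}$, and the rest of $x$ is an independent standard normal vector.

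The score in direction $(v_1,\dots,v_\kappa)$ is $\sum_jw_j\,v_j\cdot(x-\mu_j)$. Its variance is

$$
E\Big(\sum_jw_j\,v_j^{\mathcal V}\cdot(x^{\mathcal V}-\mu_j)\Big)^2+E\Big|\sum_jw_jv_j^\perp\Big|^2 .
$$

A sum of distinct Gaussian translates with affine coefficients vanishes only if all the coefficients vanish. So the first quadratic form and the matrix $(Ew_jw_l)_{jl}$ are positive definite. Both depend continuously on a compact set of configurations in $\mathbb R^\kappa$. Hence $\mathcal I\succeq\alpha I$, with $\alpha$ depending only on $\kappa$ and $\nu$.

*Pilot.* With prior probability tending to one, the means have norm at most $2\nu$ and pairwise distances at least $\nu$. For $\kappa$-component mixtures with bounded means, Doss et al. (2023) estimate the mixing distribution from $n_0$ observations with expected Wasserstein-1 error $O\{(d/n_0)^{1/4}+n_0^{-1/(4\kappa-2)}\}$.

Take $n_0=\lceil\sqrt{nd}\,\rceil$, and call this sample $X_0$. Project their estimate onto the equally weighted $\kappa$-point measures in the ball of radius $2\nu$. This gives a pilot $\tilde\theta$ with $\min_g|\theta-g\tilde\theta|\to0$ in probability, where $g$ ranges over permutations of the labels.

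*Labels.* For the proof only, draw $g$ given $(\theta,X_0)$ with probability proportional to $\exp(n^{1/4}\theta\cdot g\tilde\theta)$. Since $|g\tilde\theta|$ does not depend on $g$, the point $\theta_0=g\tilde\theta$ satisfies

$$|\theta-\theta_0|^2\le\min_{g'}|\theta-g'\tilde\theta|^2+O_P(n^{-1/4}).$$

It is therefore consistent, and regular with probability tending to one.

Put $Z=(X_0,g)$. The negative Hessian of $\log P(g\mid\theta,X_0)$ is $\sqrt n$ times a covariance matrix of $g\tilde\theta$. Therefore

$$\mathcal J\le d/\nu^2+n_0+4\kappa\nu^2\sqrt n=o(n).$$

Relabeling commutes with Algorithm 1. So Theorem 4 shows that the posterior of $b\cdot\mu_1$ given $(X_0,X,g)$ approaches $q^{(j)}$, where $j$ is the label that $g$ places first. The posterior given $(X_0,X)$ is permutation invariant, so $g$ is uniform given $(X_0,X)$. Averaging over $g$ completes the proof. ∎
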